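# Class entropies determine the bias span of almost every MDP with state-action equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the state-action pairs of a Markov decision process (MDP) fall into $C$ known equivalence classes, **C**-UCRL2 has regret $\tilde O(D\sqrt{KCT})$. The number of states $S$ survives in this bound through the diameter $D$, whose role is to control the span of value functions. We ask whether the classes themselves determine this span. We fix stochastic classes and draw the profile maps uniformly at random. The diameter is then at least a power of $S$, but the optimal bias span equals $(\theta_++\theta_-)\log\log S+O(1)$, where $\theta_\pm$ are explicit functions of the optimal gain, the class rewards and the entropies of the profiles. If an adversary chooses the rewards after seeing the maps, the largest span is $(1+o(1))\log S/\mathsf H$, where $\mathsf H$ is the least entropy rate of a policy. Finally, **C**-UCRL2 benefits from this geometry without modification: for almost all profile maps and all rewards, $D$ can be replaced by $O(\log S)$ in its regret bound.

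## 1 Introduction

Consider an undiscounted MDP with a set $\mathcal S$ of $S$ states, $A\ge2$ actions, transition kernel $p$ and mean rewards $\mu\in[0,1]$. Asadi & Maillard (2018) describe it by two pieces of data. The first is a partition of the state-action pairs into $C$ *classes*. A class $c$ has a mean reward $\mu_c$ and a *profile*, which is a probability vector $q_c(1)\ge\dots\ge q_c(K_c)>0$. The second is a family $\sigma$ of *profile maps*, which attach a state to each rank:
$$p(\sigma_{s,a}(i)\,|\,s,a)=q_c(i)\qquad\text{for }(s,a)\in c .$$
Given the partition and the maps, their algorithm **C**-UCRL2 learns the profiles with regret $\tilde O(D\sqrt{KCT})$, where $K=\max_cK_c$ and $D$ is the diameter.

The classes thus fix the number of parameters to be learned. We ask whether they also fix the other ingredient of the regret: how much it can matter to be in one state rather than another. This quantity is the *bias span*, and $D$ is only an upper bound on it. We answer the question for all but a small fraction of the MDPs that have given classes.

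The *type* of a state is the list of the classes of its $A$ pairs. Throughout, $A$, $q_0$ and $\alpha_0$ are fixed and $S$ tends to infinity.

**Assumption 1 (Stochastic, well-populated classes)** *Every profile has at least two entries, each at least $q_0>0$. Every type that occurs is shared by at least $\alpha_0S$ states, with $\alpha_0>0$.*

**Definition 1 (Typical profile maps)** *Fix the classes, and let the maps $\sigma_{s,a}$ be independent uniform permutations of the states. A statement holds* for typical $\sigma$ *if, for every $\rho>0$, it holds with probability at least $1-\rho$ for all large $S$. Its constants may depend on $A,q_0,\alpha_0,\rho$ and on any accuracy parameter named in it.*

**Remark 1** *Some maps have to be excluded. Place the states on a cycle, let $\sigma_{s,a}(i)=s+i$ with a common profile, and give reward $1$ on one half of the cycle and $0$ on the other. There are two classes, and the bias span has order $S$.*

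**Literature overview** Two lines of work are relevant.

The first is average-reward learning. The diameter entered regret bounds with UCRL2 (Jaksch et al., 2010), and remains in the bounds for equivalence classes of Asadi & Maillard (2018) and Asadi et al. (2019). It has been replaced by a hitting cost (Dai & Walter, 2019) and, for purpose-built algorithms, by the bias span (Bartlett & Tewari, 2009; Boone & Zhang, 2024; Zamir et al., 2026). These works take the span as a parameter. We know of no result that computes it for random MDPs, although the closely related Garnet model (Archibald et al., 1995) is a standard benchmark.

The second is the study of random directed graphs. The closest work is that of Bordenave et al. (2019). They permute each row of a sparse stochastic matrix at random, which is our model with one action, and prove that the chain mixes at time $\log S$ divided by the mean row entropy. Their theorem applies to a policy chosen independently of $\sigma$. Here there are $A^S$ policies and the optimal one depends on $\sigma$, so a different argument is needed. Addario-Berry et al. (2020) and Cai & Perarnau (2020) study stationary values and hitting times without control, and Georgakopoulos et al. (2022) study hitting times of controlled walks.

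We borrow the usual reduction to neighborhoods with at most one cycle, the tightness argument of Dekking & Host (1991), and an induction on Laplace transforms of the kind used by Janson (2015) for the doubly exponential tail of Quicksort.

**Outline and contribution** Section 3 gives an entropy inequality that limits how long any policy can stay in any small set of states. Section 4 uses it to determine the bias span up to an additive constant (Theorem 1). Section 5 finds the largest span over all rewards, with its leading constant (Theorem 2). Section 6 improves the factor $D\ge S^{\Omega(1)}$ in the regret of **C**-UCRL2 to $O(\log S)$ (Theorem 3). Proofs are in the appendices.

## 2 Setup and notations

We write $\mathrm{Ent}$ for Shannon entropy in nats, $H_c=\mathrm{Ent}(q_c)$, and $H(s,a)=H_c$ for $(s,a)\in c$. Set
$$\bar q=1-q_0,\qquad \Delta=\lfloor A/q_0\rfloor,\qquad H_0=\log(1/\bar q).$$
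Profile entries are at most $\bar q$, so $H_c\ge H_0$. For a function $u$ on states, let $\mathrm{sp}(u)=\max u-\min u$ and
$$P_au(s)=\sum_{s'}p(s'|s,a)u(s'),\qquad \bar Pu=\max_aP_au,\qquad \mathcal Lu=\max_a\big(\mu(\cdot,a)+P_au\big).$$
Thus $\bar P^ju(s)$ is the largest value of $\mathbb E[u(s_j)]$ that a policy can achieve from $s_0=s$.

Some states have no incoming transition, so we first extract a communicating MDP. A nonempty set is *closed* if no transition leaves it. For random automata, the existence of one giant closed set goes back to Grusho (1973).

**Lemma 1 (Communicating part)** *For typical $\sigma$ there is a unique minimal closed set $\mathcal G$, and it contains at least $97\%$ of the states of each type. For each $\eta>0$ there is a constant $L$ such that, whenever $X,Y\subset\mathcal G$ have at least $\eta S$ states each, some walk of length at most $L$ leads from $X$ to $Y$.*

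Our results concern the MDP restricted to $\mathcal G$.

**Definition 2 (Gain and bias)** *The optimal gain is denoted by $g_\star$. A* bias *is any $h:\mathcal G\to\mathbb R$ with $\mathcal Lh=h+g_\star$.*

A bias exists because the MDP is communicating (Puterman, 1994). It need not be unique, and our statements hold for every bias.

**Remark 2** *The general inequality $\mathrm{sp}(h)\le D$ is weak here: $D\ge S^{\Omega(1)}$ for typical $\sigma$, by an elementary argument given in Appendix A.*

## 3 Small sets: an entropy budget

Each transition produces entropy. In a small set, different trajectories can rarely merge, so little of this entropy is erased. The process must therefore leave when the set has no room for more.

**Lemma 2 (Entropy budget)** *For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for typical $\sigma$. Let $|U|\le\eta S$, let $s_0$ have any distribution $\alpha$ on $U$, and follow any deterministic stationary policy. Then $\zeta=\min\{t:s_t\notin U\}$ is integrable, and*
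$$\mathbb E\sum_{t<\zeta}\big(H(s_t,a_t)-\varepsilon\big)\le\log|U|-\mathrm{Ent}(\alpha)+\varepsilon\big(\log S-\mathrm{Ent}(\alpha)\big)+O(1).$$

Let $\eta_\star$ be the value of $\eta$ for $\varepsilon=H_0/2$. For $|U|\le\eta_\star S$ we obtain
$$\mathbb E\zeta=O\big(1+\log S-\mathrm{Ent}(\alpha)\big).\tag{1}$$
When all deterministic stationary policies leave a finite set almost surely, one of them maximizes the expected exit time. Hence $\mathbb E\zeta=O(\log S)$ for history-dependent policies too.

It follows that value functions are nearly constant on most states.

**Lemma 3 (Flatness)** *For each $\eta\in(0,\eta_\star]$ there is a constant $B$ such that the following holds for typical $\sigma$. If $u:\mathcal G\to\mathbb R$ satisfies $\bar Pu\le u+1$ and $m$ is its $\lfloor\eta S\rfloor$-th largest value, then*
$$|\{u<m-x\}|\le BS\,e^{-x/B}\qquad\text{for all }x\ge0 .$$

Every bias satisfies $\bar Ph\le h+1$. Its span is therefore set by a few exceptional states, which we study next.

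## 4 Rewards constant on classes: a doubly logarithmic span

For a state $s$ and $\theta\ge0$, define
$$F_s(\theta)=\max_{\lambda}\Big\{\sum_a\lambda_a\big(\mu(s,a)+\theta H(s,a)\big)+\theta\,\mathrm{Ent}(\lambda)\Big\},$$
where $\lambda$ ranges over distributions on actions. For $\theta>0$ this is the soft maximum $\theta\log\sum_ae^{\mu(s,a)/\theta+H(s,a)}$. It depends only on the type of $s$.

**Definition 3 (Temperatures)** *For $g$ between $\min_s\max_a\mu(s,a)$ and $\max_c\mu_c$, let*
$$\theta_+(g)=\max_c\frac{\mu_c-g}{H_c},$$
*and let $\theta_-(g)\ge0$ be the solution of $\min_sF_s(\theta)=g$.*

Each $F_s$ is continuous and increases with slope at least $H_0$. Hence both temperatures are well defined, lie in $[0,1/H_0]$, and are $1/H_0$-Lipschitz in $g$.

**Theorem 1 (Bias span of a typical MDP)** *Suppose that $\mu$ is constant on each class. For typical $\sigma$, every bias satisfies*
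$$\mathrm{sp}(h)=\big(\theta_+(g_\star)+\theta_-(g_\star)\big)\log\log S+O(1).$$
*Moreover $g_\star=\bar g+O(1/\log S)$, where $\bar g$ depends only on the profiles, the class rewards and the frequencies of the types.*

**Remark 3** *The coefficient is positive unless $\max_a\mu(s,a)$ is the same in all states. For example, take one profile of entropy $H$ and rewards in $\{0,1\}$ that depend only on the state. Then*
$$\mathrm{sp}(h)=\Big(\frac{1-g_\star}{H}+\frac{g_\star}{H+\log A}\Big)\log\log S+O(1).$$

**Origin of the formula** Among $S$ states, one finds any prescribed pattern of types on about $\log S$ descendants. A trajectory leaves such a pattern after producing about $\log\log S$ nats of entropy. From the best state, each nat earns $\theta_+$ above the gain. From the worst state, the learner can also use its choice of action to escape, which accounts for the term $\mathrm{Ent}(\lambda)$ in $F_s$.

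**The limiting tree** Let $\mathbb T$ be the random tree whose vertices have independent types, drawn with the type frequencies. A vertex has one child for each action and each rank of the corresponding profile. This tree is an MDP, and $V_k=\mathcal L^k0$ is its optimal $k$-step value.

**Lemma 4 (Values on the tree)** *There are a number $\bar g$ and a constant $B$ with the following properties. Put $W_k=V_k-k\bar g$ and $\theta_\pm=\theta_\pm(\bar g)$. At the root of $\mathbb T$, for all $j,k\ge0$ and $x,\beta\ge1$:*

*(i) $\mathbb P(\bar P^j|W_k|>B+x)\le\exp(-x\bar q^{-j})$;*

*(ii) $\mathbb P(\max_{i\le k}|W_i|>2B+2x)=O(e^{-x})$;*

*(iii) $\mathbb P(\pm W_k>\theta_\pm\log\beta+B)\le e^{-2\beta}$;*

*(iv) $\mathbb P(\pm W_k\ge\theta_\pm\log\beta-B)\ge e^{-B\beta}$, provided that $k\ge1+(\log\beta)/H_0$.*

The MDP resembles $\mathbb T$ only locally, whereas its bias depends on the whole graph. Appendix D uses Lemmas 2 and 3 to show that $\mathrm{sp}(h-W_k)=O(1)$ when $k$ is a small multiple of $\log S$. Theorem 1 then follows by taking $\beta$ of order $\log S$.

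## 5 Arbitrary rewards: the entropic time

We now let the classes constrain only the transitions. The reward can be any function of the pair and can depend on $\sigma$. This includes tasks with a single rewarding state.

Let $\mathsf H$ be the least long-run average of $H(s_t,a_t)$ over all policies. If all profiles have the same entropy, $\mathsf H$ is that entropy.

**Theorem 2 (Largest span over all rewards)** *For each $\varepsilon>0$ and typical $\sigma$,*
$$(1-\varepsilon)\frac{\log S}{\mathsf H}\le\sup_{\mu,h}\ \mathrm{sp}(h)\le(1+\varepsilon)\frac{\log S}{\mathsf H},$$
*where the supremum is over all rewards $\mu$ with values in $[0,1]$ and all their biases.*

The worst reward pays on the likely trajectories of a policy of least entropy. Both bounds use Theorem 1, because the entropy $H(s,a)$ is itself a cost that is constant on classes.

## 6 C-UCRL2 on a typical MDP

**The algorithm** As in Asadi & Maillard (2018), the learner knows the partition, the maps and the mean rewards. At the start $t_\ell$ of episode $\ell$, it pools the $N(c)$ observed ranks of each class to form an empirical kernel $\hat p$. A distribution on $\mathcal G$ is *plausible* for $(s,a)\in c$ if its $L^1$ distance to $\hat p(\cdot|s,a)$ is at most $b_{N(c)}$, where $b_0=\infty$ and
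$$b_n=\sqrt{\frac{2(1+1/n)}{n}\log\frac{2C\sqrt{n+1}\,(2^K-2)}{\delta}} .$$
Extended value iteration starts from $u_0=0$ and computes
$$u_{i+1}(s)=\max_a\ \max_{\tilde p\text{ plausible}}\big(\mu(s,a)+\tilde p\cdot u_i\big).$$
The maximization is done pair by pair, as in the implementation of Asadi et al. (2019). It stops once $\mathrm{sp}(u_{i+1}-u_i)<t_\ell^{-1/2}$. The maximizing policy is played until some class $c$ has received $\max(1,N(c))$ new observations.

**Regret guarantee** A bound on the true bias does not suffice, because the regret involves the optimistic values. An optimistic model can jump to the best state and so evade Lemma 2. However, many ordinary states can make the same jump, and this limits the advantage of the best state.

**Theorem 3 (Regret of C-UCRL2)** *For typical $\sigma$ the following holds for every reward $\mu$ with values in $[0,1]$, every initial state in $\mathcal G$ and every $\delta\in(0,1/2)$. With probability at least $1-2\delta$, for all $T$,*
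$$\sum_{t=1}^T\big(g_\star-\mu(s_t,a_t)\big)=O\Big(\log S\,\sqrt{CT\big(K+\log(CT/\delta)\big)}\Big).$$

The hidden constant depends on $A$, $q_0$ and $\alpha_0$, which also bound $K$ and $C$. The improvement is in the dependence on $S$.

## Conclusion

For almost every MDP with given stochastic classes, the entropies of the profiles set the time scale of control. It is of order at most $\log\log S$ for the class rewards and of order $\log S$ for the worst rewards, with explicit leading constants. **C**-UCRL2 operates at the second scale without being told about it.

The results do not cover deterministic moves, classes with $o(S)$ pairs, or geometric maps such as grids. We have not determined whether the factor $\log S$ in Theorem 3 improves to $\log\log S$ for rewards that are constant on classes.

## A The transition graph

An *edge* is a triple $e=(s,a,i)$ with $(s,a)\in c$ and $i\le K_c$. It has tail $e^-=s$, head $e^+=\sigma_{s,a}(i)$ and weight $q_e=q_c(i)\in[q_0,\bar q]$. Each state is the tail of between $4$ and $\Delta$ edges. Walks are directed, and any policy follows a given walk of length $j$ with probability at most $\bar q^j$.

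We take all heads independent and uniform. The model of Definition 1 is recovered by conditioning on distinct heads within each pair. This event has probability at least $(1-\Delta^2/S)^{SA}$, which is bounded away from zero, so statements about typical $\sigma$ transfer.

A set *spans* the edges with both ends in it. We write $\deg(X)$ for the number of edges with head in $X$.

**Lemma 5 (Sparsity)** *For typical $\sigma$:*

*(i) For each $\kappa>0$ there is $\eta>0$ such that every set $X$ with $|X|\le\eta S$ spans at most $(1+\kappa)|X|$ edges.*

*(ii) There are a constant $B_1$ and a function $Z\ge0$ with $\sum_se^{Z(s)}=O(S)$ such that $\deg(X)\le B_1|X|+Z(s)$ whenever $X$ is the set of states visited by a walk from $s$.*

*(iii) Every nonempty set satisfies $\deg(X)\le|X|\big(\log(S/|X|)+O(1)\big)$.*

**Proof of Lemma 5:** (i) The probability that some set of size $n$ violates the claim is at most
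$$\binom Sn2^{\Delta n}(n/S)^{(1+\kappa)n}\le\big(e2^\Delta(n/S)^\kappa\big)^n .$$
If $e2^\Delta\eta^\kappa\le1/2$, the sum over $1\le n\le\eta S$ tends to zero by dominated convergence.

(ii) Put $e^{Z(s)}=1+\sum_Xe^{\deg(X)-B_1|X|}$, where the sum is over the sets visited by walks from $s$. Such a set of size $n$ spans at least $n-1$ edges. Given that $n-1$ specified edges have their heads in $X$, the mean of $e^{\deg(X)}$ is at most $e^n(1+2n/S)^{\Delta S}\le e^{(1+2\Delta)n}$. Since $\binom S{n-1}(n/S)^{n-1}\le e^n$,
$$\mathbb Ee^{Z(s)}\le1+\sum_{n\ge1}2^{\Delta n}e^{(2+2\Delta-B_1)n}\le2$$
for $B_1$ large. Apply Markov's inequality to $\sum_se^{Z(s)}$.

(iii) Sum $\deg(s)\le B_1+Z(s)$ over $X$ and use Jensen's inequality. □

The *ball* of radius $r$ at $s$ is the multigraph formed by the walks of length at most $r$ from $s$. Its cycles are understood without orientation. Outside Lemma 4 and its proof, we fix
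$$k=2\Big\lfloor\frac{\log S}{40\log\Delta}\Big\rfloor .$$
A state is *tree-like* if its ball of radius $2k$ has no cycle.

**Lemma 6 (Local structure)** *For typical $\sigma$, all but $o(S)$ states are tree-like. Moreover, from any state and under any policy:*

*(i) $\mathbb P(s_j\text{ is not tree-like})\le\bar q^j$ for $j\le2k$;*

*(ii) $\sum_{j=0}^{4k}\mathbb P(s_j=s_0)\le1/q_0$;*

*(iii) $\mathbb P(s_{4k}=y)\le(4k+1)\bar q^{4k}$ for every state $y$.*

**Proof of Lemma 6:** A breadth-first search to radius $4k$ reveals at most $2S^{1/5}$ heads. Each repeats a known state with conditional probability $O(S^{-4/5})$. One repetition thus has probability $O(S^{-3/5})$, which gives the first claim. Two repetitions have probability $O(S^{-6/5})$, so typically every ball of radius $4k$ has at most one cycle.

Consider the ball at $s_0$, and let $e_0$ be an edge of its cycle if there is one. Between two given states, at most one walk in the ball avoids $e_0$. A walk with given ends is therefore determined by how often it uses $e_0$. This gives (iii).

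A closed walk can only go around the cycle. Hence there is at most one closed walk of each length from $s_0$, which gives (ii).

If $s_j$ is not tree-like, its ball of radius $2k$ contains $e_0$. The trajectory up to time $j$ then extends to a walk that ends with $e_0$. All such walks from $s_0$ are prefixes of a single walk, so only one trajectory of length $j$ qualifies. This gives (i). □

For Remark 2, take a stationary policy that minimizes the hitting time of $y\in\mathcal G$. Its mean return time to $y$ is at most $1+D$. Its stationary mass at $y$ is at most $(4k+1)\bar q^{4k}$ by (iii). Kac's formula gives $D\ge S^{\Omega(1)}$.

**Proof of Lemma 1:** Let $dS$ be the number of edges, so that $4\le d\le\Delta$. Let $z_\star$ be the positive fixed point of $\varphi(z)=d(1-e^{-z})$. Then $1-e^{-z_\star}>0.98$. Let $\eta_1$ be given by Lemma 5(i) with $\kappa=1$.

Fix a small $\gamma>0$. A *seed* is a set $X_0$ of $\lceil\eta_0S\rceil$ states, where $\eta_0\le\frac12\min(\eta,\eta_1,\gamma\alpha_0)$. Let $X_j$ be the set reachable from $X_0$ in at most $j$ steps, and let $z_jS$ be the number of edges with tail in $X_j$.

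Breadth-first search reveals independent uniform heads $\xi_1,\xi_2,\dots$, and $X_{j+1}=X_0\cup\{\xi_1,\dots,\xi_{z_jS}\}$. Extend the sequence independently if the search stops. By the bounded differences inequality, the following fails with probability $e^{-\Omega(\gamma^2S)}$: for all $z\le d$, the first $zS$ heads cover a fraction $1-e^{-z}\pm\gamma$ of each type. For $\eta_0$ small enough, a union bound makes this true for all seeds. Then $X_{j+1}$ contains a fraction $1-e^{-z_j}\pm2\gamma$ of each type, and
$$z_{j+1}=\varphi(z_j)\pm2d\gamma .$$

The set $X_{j+1}$ spans at least $4|X_j|$ edges. Hence $|X_{j+1}|\ge2|X_j|$ as long as $|X_{j+1}|\le\eta_1S$, and $z_j\ge\eta_1$ after a bounded number of steps. By concavity, $|\varphi(z)-z_\star|\le\lambda|z-z_\star|$ for $z\ge\eta_1$, with a constant $\lambda<1$ independent of $\gamma$. So there is a constant $L$ such that, for all $j\ge L$, the set $X_j$ contains a fraction $1-e^{-z_\star}\pm O(\gamma)$ of each type.

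A closed set spans at least four edges per state. It therefore has more than $\eta_1S$ states and contains a seed. For small $\gamma$ it then contains $97\%$ of each type. Any two closed sets meet, so the minimal one is unique. Finally, $\mathcal G=\bigcup_jX_j$ for every seed inside $\mathcal G$. Thus $|\mathcal G\setminus X_L|=O(\gamma S)$, which is less than $\eta S$ for small $\gamma$. Choose the seed inside $X$. □

## B Entropy budget and flatness

**Proof of Lemma 2:** Take $\eta$ from Lemma 5(i), with $\kappa<1$ to be chosen. A nonempty subset of $U$ that the policy never leaves would span at least two edges per state. There is no such subset, so $\tau=\mathbb E\zeta$ is finite.

Let $n(v)$ be the expected number of visits to $v$ before $\zeta$. For an edge of the policy with tail in $U$, let $f(e)=n(e^-)q_e$. Ignore states and edges with zero flow. Call $e$ *internal* if $e^+\in U$, and an *exit* otherwise. For $v\in U$,
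$$n(v)=\alpha(v)+\sum_{e^+=v}f(e).$$
The exit flows sum to $1$ and the internal flows to $\tau-1$. Expanding $\sum_vn(v)\log n(v)$ once by tails and once by heads gives
$$\mathbb E\sum_{t<\zeta}H(s_t,a_t)=\sum_ef(e)\log\frac{n(e^-)}{f(e)}=\sum_v\alpha(v)\log n(v)+\sum_{\text{exit}}f(e)\log\frac1{f(e)}+\sum_{\text{internal}}f(e)\log\frac{n(e^+)}{f(e)} .\tag{2}$$
The first sum on the right is at most $\log\tau-\mathrm{Ent}(\alpha)$, by Jensen's inequality. The second is at most $\log(\Delta|U|)$. The third is the entropy erased by merging, which we now bound.

**Little flow merges.** Let $f^*(v)$ be the largest flow on an edge entering $v\in U$, or zero if there is none. Put $R=\sum_{v\in U}(n(v)-f^*(v))$. Let $M(v)$ be the largest flow on an internal edge incident to $v$, or zero if there is none. Then
$$M(v)\le\max\big(f^*(v),\bar q\,n(v)\big)\le n(v)-q_0\big(n(v)-f^*(v)\big).$$
For $x>0$, the internal edges with $f>x$ are spanned by $\{M>x\}\subset U$. Apply Lemma 5(i) to this set and integrate over $x$:
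$$\tau-1\le(1+\kappa)\sum_vM(v)\le\tau-q_0R+\kappa\tau .$$
Hence $R\le(1+\kappa\tau)/q_0$.

**Visited states have small degree on average.** Put $I=\sum_vn(v)\deg(v)$. Cut $[0,\zeta)$ into windows of $4k$ steps. By Lemma 6(ii), a state visited in a window is visited there at most $1/q_0$ times in conditional expectation. Apply Lemma 5(ii) to the set visited in each window. There are at most $\zeta/(4k)$ windows after the first, so
$$q_0I\le B_1\tau+\sum_s\alpha(s)Z(s)+\frac{\tau}{4k}\max Z .$$
Here $\max Z=O(k)$. Jensen's inequality gives $\sum\alpha Z\le\log\sum_se^{Z(s)}-\mathrm{Ent}(\alpha)$. Since $\tau\ge1$, there is a constant $B_2$ such that
$$I\le B_2\big(\tau+\log S-\mathrm{Ent}(\alpha)\big).$$

**Final control.** For each $v$ with $f^*(v)>0$, select one entering edge of flow $f^*(v)$. Since $\log z\le z-1$, the selected edges contribute at most $R$ to the last sum in (2). The other internal edges carry total flow at most $R$. By $\log z\le\sqrt z$ and Cauchy–Schwarz, they contribute at most
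$$\sqrt{RI}\le\frac{\varepsilon}{3B_2}I+\frac{B_2}{\varepsilon}R .$$
Choose $\kappa$ with $(1+B_2/\varepsilon)\kappa/q_0\le\varepsilon/3$, and use $\log\tau\le\varepsilon\tau/3+O(1)$. Substituting in (2) proves the lemma. □

**Proof of Lemma 3:** Let $m'$ be the $\lfloor\eta S\rfloor$-th smallest value of $u$. Put $U=\{u<m'\}$ and $X_x=\{u<m'-x\}$. If $X_x$ is nonempty, start uniformly on it and follow any deterministic stationary policy. The drift of $u$ is at most $1$, and $u$ rises by more than $x$ by the time of exit from $U$. Optional stopping and (1) give $x\le\mathbb E\zeta=O(1+\log(S/|X_x|))$. Thus
$$|X_x|\le S\,e^{1-\Omega(x)} .$$

It remains to prove $m-m'\le O(1)$. By Lemma 1, there is a constant $L$ such that fewer than $\eta S/4$ states of $\mathcal G$ fail to reach $\{u\ge m\}$ within $L$ steps. By $L$ applications of Lemma 5(iii), we can fix a constant $x$ such that fewer than $\eta S/4$ states reach $X_x$ within $L$ steps.

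So there is a state $y_0$ with $u(y_0)\le m'$ that lies in neither exceptional set. It has a walk $y_0,\dots,y_j$ with $j\le L$ and $u(y_j)\ge m$. The function $v=u-m'+x$ is nonnegative within $L$ steps of $y_0$. Hence $q_0v(y_{i+1})\le\bar Pv(y_i)\le v(y_i)+1$ for $i<j$, and
$$m-m'\le v(y_j)\le q_0^{-L}(x+L).\qquad\square$$

## C Values on the tree (proof of Lemma 4)

Each function used here is bounded and is computed from the subtree at a vertex by a fixed rule. Given the root's type, its values at the children are thus independent copies of its unconditional value at the root. We have $V_k\le V_{k+1}\le V_k+1$.

Write $M_\beta(X)=\beta^{-1}\log\mathbb Ee^{\beta X}$. This is nondecreasing in $\beta>0$ and at least $\mathbb EX$.

**Smoothing.** Bounding the maximum over actions by a sum, and using independence, gives
$$M_\beta(\bar PX)\le\frac{\log A}{\beta}+\max_c\sum_iq_c(i)M_{\beta q_c(i)}(X)\le\frac{\log A}\beta+M_{\bar q\beta}(X).\tag{3}$$
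By iteration,
$$M_{\bar q^{-j}}(\bar P^jX)\le M_1(X)+(\log A)/q_0.\tag{4}$$

**Tightness.** Let $m_k=\mathbb EV_k$. Given the root's type, $P_1V_k$ and $P_2V_k$ both have mean $m_k$. Therefore
$$m_k+1\ge m_{k+1}\ge m_k+\tfrac12\mathbb E|P_1V_k-P_2V_k|\ge m_k+\tfrac{q_0}2\,\mathbb E|V_k-m_k| .$$
The last step is Jensen's inequality, conditionally on the type and on the value at one child. So $\mathbb E|V_k-m_k|\le2/q_0$.

Let $X=\pm(V_k-m_k)$. For either sign, $X\le1+\bar PX$. Then (3) gives $(\mathbb Ee^X)^{\bar q}\le eA\,\mathbb Ee^{\bar qX}$. Hölder's inequality gives
$$\mathbb Ee^{\bar qX}\le e^{\bar qx}+(\mathbb Ee^X)^{\bar q}\,\mathbb P(X>x)^{q_0}.$$
By Markov's inequality, a constant $x$ makes $eA\,\mathbb P(X>x)^{q_0}\le1/2$. It follows that $\mathbb Ee^X=O(1)$. Hence $M_1(|V_k-m_k|)=O(1)$, uniformly in $k$.

**Centering, and parts (i) and (ii).** Since $|\mathcal Lu-\mathcal Lv|\le\bar P|u-v|$, every real $z$ satisfies
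$$|V_{j+k}-V_j-z|\le\bar P^j|V_k-z| .\tag{5}$$
With $z=m_k$, (4) yields $|m_{j+k}-m_j-m_k|=O(1)$. By Fekete's lemma, $\bar g=\lim m_k/k$ exists and $m_k=k\bar g+O(1)$. It lies in the range of Definition 3, because every $V_k/k$ does.

Thus $M_1(|W_k|)\le B_3$ for a constant $B_3$. Part (i) follows from (4) and Markov's inequality. By (5), $|W_j|\le|W_k|+\bar P^j|W_{k-j}|$ for $j\le k$. Summing (i) over $j$ gives (ii).

**Part (iii).** Fix a sign. Write $\theta=\theta_\pm$ and $\Lambda_k(\beta)=\log\mathbb Ee^{\pm\beta W_k}$. Set
$$\beta_0=q_0/A,\qquad B_4=\log A+\Delta\theta,\qquad B_5=B_3+(\theta+B_4)/\beta_0,\qquad\psi(\beta)=\theta\beta\log\beta+B_5\beta .$$
We claim that
$$\Lambda_k(\beta)\le\psi(\beta)-B_4\ \ \text{for }\beta\ge\beta_0,\qquad\Lambda_k(\beta)\le\psi(\beta)+\theta\ \ \text{for }\beta\ge0.\tag{6}$$
For $\beta\le1$ this follows from $\Lambda_k(\beta)\le B_3\beta$ and $\beta\log\beta\ge-1$. It also holds for $k=0$.

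Assume it for $k$, and let $\beta>1$. If a probability vector $w$ has at most $\Delta$ entries, two of which are at least $\beta_0$, then
$$\sum_i\Lambda_k(\beta w_i)\le\sum_i\psi(\beta w_i)-2B_4+\Delta\theta=\psi(\beta)-B_4-\log A-\beta\theta\,\mathrm{Ent}(w).\tag{7}$$
Condition on the root's type, and write $\mu_a,q_a,H_a$ for the data of its action $a$.

For the sign $+$, bound $e^{\beta W_{k+1}}$ by $\sum_a\exp\big(\beta(\mu_a-\bar g+P_aW_k)\big)$. Apply (7) to each $w=q_a$. Since $\mu_a-\bar g\le\theta_+H_a$, we obtain (6) for $k+1$.

For the sign $-$, let $\lambda$ attain the maximum in $F_s(\theta_-)$ for the root's type. Then
$$-W_{k+1}\le\bar g-\sum_a\lambda_a\mu_a-\sum_a\lambda_aP_aW_k .$$
Apply (7) to $w=(\lambda_aq_a(i))_{a,i}$, which qualifies because some $\lambda_a$ is at least $1/A$. Since $\sum_a\lambda_a\mu_a+\theta_-\mathrm{Ent}(w)=F_s(\theta_-)\ge\bar g$, we again obtain (6) for $k+1$.

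Markov's inequality now gives (iii) for any $B\ge B_5+2$.

**Part (iv).** Take $B$ such that $\mathbb P(|W_j|\le B)\ge1/2$ for all $j$. This settles the case $\theta_\pm=0$. Otherwise choose a type and a distribution $\lambda$ on actions as follows.

- For the sign $+$, take a type with an action $a$ such that $\mu_a-\bar g=\theta_+H_a$. Let $\lambda$ be the point mass at $a$.
- For the sign $-$, take a type with $F_s(\theta_-)=\bar g$. Let $\lambda_a=\exp\big((\mu_a-\bar g)/\theta_-+H_a\big)$. These numbers sum to one.

In the tree where all vertices have this type, let $w(v)$ be the product of the numbers $\lambda_aq_a(i)$ along the path to $v$. Put $\mathcal I=\{w\ge1/\beta\}$. The vertices with $w\in[x,x/\bar q)$ form an antichain, so there are at most $1/x$ of them. Hence $|\mathcal I|\le\beta/q_0$. Also, each $v\in\mathcal I$ has depth $|v|\le(\log\beta)/H_0\le k-1$.

Consider the event that all vertices of $\mathcal I$ have the chosen type in $\mathbb T$, and that all their children $v\notin\mathcal I$ satisfy $|W_{k-|v|}(v)|\le B$. By independence, its probability is at least $(\alpha_02^{-\Delta})^{\beta/q_0}$. On this event,
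$$\pm W_{k-|v|}(v)\ge\theta_\pm\log(\beta w(v))-B$$
for every $v$ with $w(v)>0$ that lies in $\mathcal I$ or is a child of a vertex of $\mathcal I$.

Outside $\mathcal I$ this holds because $\beta w(v)<1$. It passes from children to parent through the identity
$$\pm(\mu_a-\bar g)+\theta_\pm\sum_iq_a(i)\log(\lambda_aq_a(i))=0 .$$
For the sign $+$ the identity holds for the chosen action, which suffices to bound a maximum from below. For the sign $-$ it holds for every action, as needed to bound a maximum from above. At the root $w=1$, and (iv) follows after enlarging $B$. □

## D Proof of Theorem 1

Define $W_j=\mathcal L^j0-j\bar g$ on the states of the MDP, and write $\theta_\pm=\theta_\pm(\bar g)$.

**From the tree to the graph.** Generate $\mathbb T$ by giving each vertex an independent uniform label in $\mathcal S$ and the type of that label. Breadth-first search from a uniform state agrees with this construction until a label repeats. So, for an event $\mathcal E$ about the first $2k$ generations, the expected number of tree-like states whose ball satisfies $\mathcal E$ is at most $S\,\mathbb P(\mathcal E)$. We deduce four facts for typical $\sigma$.

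(a) *Every tree-like state satisfies $\pm W_k\le\theta_\pm\log\log S+O(1)$.* Use Lemma 4(iii) with $\beta=\log S$.

(b) *For each sign, some state of $\mathcal G$ satisfies $\pm W_k\ge\theta_\pm\log\log S-O(1)$.* In Lemma 4(iv), choose $\beta$ with $e^{-B\beta}=2^{-k/2}$, so that $\beta$ has order $\log S$. The tree has at least $2^k$ independent subtrees at depth $k$. The probability that none has the required value is at most $\exp(-2^{k/2})$. Thus every tree-like state leads to a suitable state. The set $\mathcal G$ is closed and contains a tree-like state.

(c) *$\bar P^k|W_k|=O(1)$ at every state.* By Lemma 4(i), $\bar P^{k/2}|W_k|\le B+1$ at all tree-like states. Elsewhere it is at most $k$. Lemma 6(i) gives $\bar P^k|W_k|\le B+1+k\bar q^{k/2}$.

(d) *$\max_{j\le k}|W_j|=O(1)$ outside a set of at most $\eta_\star S/2$ states.* Use Lemma 4(ii), Markov's inequality and the first claim of Lemma 6.

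**Planning in blocks.** Put $j_t=k-(t\bmod k)$ and $Y_t=W_{j_t}(s_t)$. The *block policy* takes at time $t$ an optimal first action for horizon $j_t$. Every action satisfies
$$Y_t\ge\mu(s_t,a_t)-\bar g+P_{a_t}W_{j_t-1}(s_t),$$
with equality for the block policy. Since $W_0=0$,
$$W_{j_t-1}(s_{t+1})=Y_{t+1}-W_k(s_{t+1})\,\mathbb I\{k\text{ divides }t+1\}.$$
Let $\zeta$ be an integrable stopping time. Conditioning at time $(n-1)k$ and using (c),
$$\sum_{n\ge1}\mathbb E\big[|W_k(s_{nk})|\,\mathbb I\{nk\le\zeta\}\big]\le O(1)\sum_{n\ge1}\mathbb P(\zeta>(n-1)k)=O(1+\mathbb E\zeta/k).$$
Optional stopping therefore gives, for every policy,
$$W_k(s_0)\ge\mathbb E\Big[\sum_{t<\zeta}(\mu(s_t,a_t)-\bar g)+Y_\zeta\Big]-O(1+\mathbb E\zeta/k).\tag{8}$$
For the block policy the reverse inequality holds too, with the error added. Letting a deterministic $\zeta$ tend to infinity shows that $|g_\star-\bar g|=O(1/k)$.

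**Comparison with the bias.** For every policy,
$$h(s_0)\ge\mathbb E\Big[\sum_{t<\zeta}(\mu(s_t,a_t)-g_\star)+h(s_\zeta)\Big],\tag{9}$$
with equality for a policy attaining the maximum in $\mathcal Lh$.

By Lemma 3 with $\eta=\eta_\star/4$ and by (d), there are a number $m$ and a set $U$ of at most $\eta_\star S$ states such that
$$|h-m|+\max_{j\le k}|W_j|=O(1)\quad\text{on }\mathcal G\setminus U .$$
Let $\zeta$ be the exit time from $U$. Under every policy, $\mathbb E\zeta=O(k)$, $Y_\zeta=O(1)$ and $h(s_\zeta)=m+O(1)$. In particular $|g_\star-\bar g|\,\mathbb E\zeta=O(1)$.

Compare (8) and (9), first under the maximizing policy for $h$ and then under the block policy. This gives
$$h(s)=m+W_k(s)+O(1)\qquad\text{for every }s\in\mathcal G .\tag{10}$$

By (b) and (10), $\mathrm{sp}(h)\ge(\theta_++\theta_-)\log\log S-O(1)$. By (a) and (10), the matching upper bound holds for the span over tree-like states. Under the maximizing policy, the drift of $h$ lies in $[-1,1]$. By Lemma 6(i), a tree-like state is reached from anywhere in expected time $O(1)$. The other states thus add only $O(1)$ to the span.

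Finally, $\theta_\pm(\bar g)=\theta_\pm(g_\star)+O(1/\log S)$ by the Lipschitz property. □

## E Proof of Theorem 2

Apply Theorem 1 to the class rewards $1-H_c/\log\Delta\in[0,1]$ and rescale. This yields a function $\phi$ with
$$\min_a\big(H(\cdot,a)+P_a\phi\big)=\mathsf H+\phi,\qquad\mathrm{sp}(\phi)=O(\log\log S).\tag{11}$$
Since $\mathsf H\ge H_0$, it suffices to prove both bounds with $O(\varepsilon)$ in place of $\varepsilon$, for small $\varepsilon$.

**Upper bound.** By (11), $\mathbb E\sum_{t<\zeta}H(s_t,a_t)\ge\mathsf H\,\mathbb E\zeta-\mathrm{sp}(\phi)$. With $\eta$ from Lemma 2, every deterministic stationary policy thus leaves every set of at most $\eta S$ states of $\mathcal G$ in expected time at most
$$\tau_\star=\frac{(1+\varepsilon)\log S+O(\log\log S)}{\mathsf H-\varepsilon}.$$

Let $h$ be a bias of any reward. By Lemma 3, there are a number $m$ and a constant $B$, the latter independent of the reward, such that $\{h>m\}$ and $\{h<m-B\}$ each have at most $\eta S$ states. Use the equality case of (9) with the exit times from these two sets:
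$$\max h\le m+(1-g_\star)\tau_\star,\qquad\min h\ge m-B-g_\star\tau_\star .$$
Hence $\mathrm{sp}(h)\le\tau_\star+B$.

**Lower bound: the reward.** Fix $s_0\in\mathcal G$ and follow a deterministic policy attaining the minimum in (11). Let $n=\lfloor(1-2\varepsilon)\log S/\mathsf H\rfloor$, and let $e_t$ be the edge taken at time $t$. The variables
$$\log(1/q_{e_t})+\phi(s_{t+1})-\phi(s_t)-\mathsf H$$
are martingale differences bounded by $O(\log\log S)$. By Chebyshev's inequality, $\prod_{t<n}q_{e_t}\ge S^{-(1-\varepsilon)}$ with probability $1-o(1)$.

At most $S^{1-\varepsilon}$ trajectories of this policy are so likely. Let $U$ be the set of states they visit before time $n$, so that $|U|\le nS^{1-\varepsilon}$. Give reward $1$ on $U$ and $0$ elsewhere. By (9) with $\zeta=n$, every bias of this reward satisfies
$$\mathrm{sp}(h)\ge(1-o(1)-g_\star)\,n .$$

**Lower bound: its gain is small.** It remains to show $g_\star\le\varepsilon$. We have $g_\star=\nu(U)$ for an invariant distribution $\nu$ of some deterministic stationary policy. By the pigeonhole principle, there is $x\in[S^{-1+\varepsilon/4},S^{-1+\varepsilon/2}]$ such that the states with $\nu(s)\in(x,x/q_0]$ have total mass at most
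$$J_0=\frac{4\log(1/q_0)}{\varepsilon\log S}.$$
Let $Y=\{\nu>x\}$. Then $\nu(U\setminus Y)\le x|U|=o(1)$ and $|Y|\le1/x=o(S)$. We may assume that $Y$ is nonempty.

Let $J$ be the stationary flow out of $Y$, which equals the flow into $Y$. It is positive because the policy leaves $Y$ almost surely. An edge of the policy that leaves $Y$ satisfies $q_0\nu(e^-)\le\nu(e^+)\le x$. Hence $J\le J_0$.

Let $\alpha(v)$ be the flow into $v\in Y$ from outside $Y$, divided by $J$. By Lemma 5(iii),
$$\alpha(v)\le x\deg(v)/J\le2x(\log S)/J .$$
It follows that $\log|Y|-\mathrm{Ent}(\alpha)\le\log(2\log S/J)$.

On $Y$, the function $\nu/J$ solves the same nonsingular linear system as the expected numbers of visits before exit, starting from $\alpha$. So $\nu(Y)=J\,\mathbb E\zeta$. Lemma 2 with an accuracy $\varepsilon'\le H_0/2$ gives
$$\nu(Y)\le\frac{2J}{H_0}\Big(\log\frac{2\log S}J+\varepsilon'\log S+O(1)\Big)\le\frac{8\varepsilon'\log(1/q_0)}{\varepsilon H_0}+o(1).$$
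For $\varepsilon'$ small enough this gives $g_\star\le\varepsilon$. □

## F Regret analysis of C-UCRL2 (proof of Theorem 3)

We use two published facts. First, for i.i.d. samples from a law $q$ on at most $K$ points,
$$\mathbb P(\exists n\ge1:\|\hat q_n-q\|_1>b_n)\le\delta/(2C)$$
(Asadi et al., 2019, Section 3). The ranks observed in a class are such samples. So, with probability at least $1-\delta$, the true kernel is plausible in every episode. Second, extended value iteration terminates when the plausible set contains a communicating MDP (Jaksch et al., 2010, Theorem 7).

**Span of the optimistic values.** Consider an episode in which the true kernel is plausible, and an iterate $u=u_i$. Since $0\le u_{i+1}-u_i\le1$:

- every plausible $\tilde p$ for a pair $(s,a)$ satisfies $\tilde p\cdot u\le u(s)+1$;
- every state $s$ has an action and a plausible $\tilde p$ with $\tilde p\cdot u\ge u(s)-1$.

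By the first property, Lemma 3 applies to $u$. Use it with $\eta=\min(\eta_\star,\alpha_0/4)$ and the corresponding value $m$. It gives $\min u\ge m-O(\log S)$. It remains to bound $\Gamma=\max u-m$.

Let $b=\min(2,\max_cb_{N(c)})$, and take a class with the widest confidence set. By Lemma 1, at least $0.97\alpha_0S$ states of $\mathcal G$ have a pair in this class. At most $\alpha_0S/4$ states satisfy $u>m$. For a large constant $x$, Lemmas 3 and 5(iii) show that at most $\alpha_0S/4$ states have an edge into $\{u<m-x\}$. So the class contains a pair $(s,a)$ with $u(s)\le m$, all of whose successors satisfy $u\ge m-x$.

Mix $\hat p(\cdot|s,a)$, with weight $1-b/2$, and the point mass at a maximizer of $u$, with weight $b/2$. The mixture is plausible. The empirical law is supported on true successors, and it has weight zero if the class is unobserved. The first property gives $m-x+b\Gamma/2\le m+1$. Hence
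$$b\,\Gamma=O(1).$$

Put $v=\max(u-m,0)$, whose span is $\Gamma$. At a state with $u(s)>m$, take the action $a$ and the law $\tilde p$ of the second property. Since $\|\tilde p-p(\cdot|s,a)\|_1\le2b$,
$$P_av(s)\ge\tilde p\cdot v-b\Gamma\ge v(s)-1-b\Gamma=v(s)-O(1).$$
Follow these actions in the true MDP, from a maximizer of $u$ until the exit from $\{u>m\}$. At the exit $v=0$. Optional stopping and (1) give $\Gamma=O(\log S)$. Thus $\mathrm{sp}(u)\le Q$ for some $Q=O(\log S)$ that does not depend on the episode, the reward or $\delta$.

**Final control.** The rest follows the decomposition of Jaksch et al. (2010). Let $u=u_i$ be the iterate used in episode $\ell$. From $\mathcal Lu\le u_{i+1}$ we get $g_\star\le\max(u_{i+1}-u)$. The stopping rule then gives $u_{i+1}-u\ge g_\star-t_\ell^{-1/2}$ at every state.

Let $n_t$ be the count, at the start of the episode, of the class played at time $t$. Then
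$$g_\star-\mu(s_t,a_t)\le t_\ell^{-1/2}+Q\min(1,b_{n_t})+\big[P_{a_t}u(s_t)-u(s_{t+1})\big]+\big[u(s_{t+1})-u(s_t)\big].$$

At the $j$-th play of a class, the doubling rule ensures $\max(1,n_t)\ge j/2$. Hence
$$\sum_{t\le T}\max(1,n_t)^{-1/2}\le2\sqrt{2CT}.$$
Since $t_\ell\ge\max(1,n_t)$, the first two terms sum to $O\big(Q\sqrt{CT(K+\log(CT/\delta))}\big)$.

Multiply the first bracket by the indicator that the true kernel is plausible in the current episode. The result is a martingale difference bounded by $Q$. By Azuma's inequality and a union bound over $T$, with probability at least $1-\delta$ its sum is $O(Q\sqrt{T\log(2T/\delta)})$ for all $T$.

The second bracket telescopes to at most $Q$ per episode. Each completed episode doubles the count of a class or gives a class its first observation. So there are at most $1+\sum_c(1+\log_2N_T(c))=O(\sqrt{CT})$ episodes, where $N_T(c)$ is the count at time $T$ and the sum is over observed classes. Adding the contributions proves the theorem. □
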